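# Moment Matching with Gaussian Kernels: Convergence and Superpolynomial Accuracy in Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment matching distributional reinforcement learning (MMDRL) represents each return distribution by $N$ equally weighted particles. It trains them on the maximum mean discrepancy (MMD) of a mixture of Gaussian kernels. This loss is nonconvex, the Bellman operator does not contract it, and to our knowledge the method has had no accuracy guarantee. We give one for tabular problems, with particles confined to the range of the returns.

Every stable equilibrium has error $O(1/N)$. If no return is deterministic, the error is at most $N^{-c\log\log N}$, in MMD and in each fixed moment. Both MMD rates are optimal in the worst case. Under the same condition, the categorical and quantile methods can have polynomial bias. With sufficiently slow target updates, MMDRL attains our bounds almost surely from every initialization with distinct particles. Without a target network, it attains them whenever it converges. This accuracy has a price: the particles can collapse onto $\Theta(\log N)$ sites. The main tool is a Pfaffian positivity property shared by all finite Gaussian mixtures.

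## 1 Introduction

Distributional reinforcement learning (RL) estimates the law of the return. The categorical and quantile methods, CDRL and QRDRL, learn statistics whose form is fixed in advance (Bellemare et al., 2017; Dabney et al., 2018). Nguyen-Tang (2022, Chapter 4), following Nguyen-Tang et al. (2021), argues that this restriction is harmful, and lets particles move freely to minimize an MMD. In that work, a mixture of Gaussian kernels estimates higher moments much better than QRDRL and performs strongly on Atari.

The same work proves that the Bellman operator is not a contraction for the Gaussian kernel. Its conclusion asks why this kernel nevertheless works best. A contraction in another metric would not settle the question, because gradient descent could stop at a poor particle configuration. Nor would it explain the advantage over quantiles.

In this paper, we address both points. Our contributions are:

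1. We bound the error of every stable equilibrium, for every finite mixture of bandwidths. The bound is superpolynomially small in $N$ as soon as the returns are random (Theorem 3.1).
2. We prove that the stochastic algorithm reaches this accuracy with slow target updates, and that without them it can converge only to stable equilibria (Theorem 3.2).
3. We prove matching lower bounds, a separation from CDRL and QRDRL, and a collapse phenomenon (Theorem 3.3).
4. We give a bound that is polynomial in the horizon for equilibria with no particle on the boundary (Theorem 3.4).

## 2 Background and Related Work

### Distributional RL

Consider a Markov decision process (MDP) with a finite set $\mathcal X$ of state-action pairs and discount $\gamma\in[0,1)$. Rewards have arbitrary distributions with $|r|\le(1-\gamma)L$, so returns lie in $I=[-L,L]$.

For a table $\mu\in\mathcal P(I)^{\mathcal X}$, let $\mathcal T^\pi\mu(x)$ be the law of $r+\gamma Z'$, where $(r,x')$ is a transition from $x$ under the policy $\pi$ and $Z'\sim\mu(x')$. The table $\mu^\pi$ of return distributions is the fixed point of $\mathcal T^\pi$. A subscript $\infty$ on a distance denotes its maximum over $x$, and $W_1$ is the Wasserstein distance.

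### Guarantees for Distributional RL

Tabular CDRL and QRDRL are known to converge (Rowland et al., 2018, 2024). Work on MMDRL has concentrated on contraction. Debes and Tuytelaars (2026) characterize contractive kernels, and ask when the Gaussian kernel is contractive on a bounded set. Proposition 3.1 shows that it is not, on any interval.

Wiltzer et al. (2024) obtain error $\tilde O(N^{-1/2})$ for energy kernels, using global minimization or resampling. They identify nonconvexity as the obstacle to analyzing the gradient method.

### Particle Optimization of MMD

The guarantees of Arbel et al. (2019) and Chen et al. (2025) use injected noise and additional conditions. The closest work is that of Logarajah et al. (2026), who treat a fixed target on the line, one Gaussian kernel, and optimized weights. For weights in the simplex, every local minimum has error $\tilde O(N^{-1/4})$. Unconstrained weights give a much faster rate.

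Like them, we count zeros of the witness function and use the instability of collisions. Their proofs rely on the witness taking the same value at all particles, which follows from optimizing the weights. MMDRL has equal weights, so it lacks this property.

### Origins of the Tools

One-sided interpolation goes back to Chebyshev and Markov (Karlin and Studden, 1966), and integral formulas for Pfaffians to de Bruijn (1955). For one Gaussian, our Pfaffians occur in the study of annihilating Brownian motions and real Ginibre matrices (Tribe and Zaboronski, 2011, 2014). Our induction over bandwidths parallels pairwise immigration in such particle systems (Garrod et al., 2018). Our distances adapt the frequency-domain analysis of Farahmand (2019) and the smoothed Wasserstein distance (Goldfeld and Greenewald, 2020).

## 3 Main Framework

### 3.1 Problem Setting

Fix a kernel
$$k(y)=\sum_{j=1}^Jc_je^{-y^2/h_j}=\int e^{i\omega y}\kappa(\omega)\,d\omega,\qquad c_j>0,\quad 0<h_1<\dots<h_J .$$
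Then $\kappa(\omega)\asymp e^{-h_1\omega^2/4}$. Write $e_\zeta(y)=e^{\zeta y}$, and let $g_v$ be the centered normal density of variance $v$. The constants $C,c>0$ may change between lines. They depend only on $k$ and $L$ unless we say otherwise.

For $\mu,\nu\in\mathcal P(I)$, put $\sigma=\mu-\nu$ and $\sigma(f)=\int f\,d\sigma$. The *witness* is $\psi=k*\sigma$, and
$$\mathrm{MMD}^2(\mu,\nu)=\sigma(\psi)=\int|\sigma(e_{i\omega})|^2\kappa(\omega)\,d\omega .$$

**Definition 3.1 (Stability).** A point $z\in I$ is a *well* if one of the following holds:

- $|z|<L$, $\psi'(z)=0$ and $\psi''(z)\ge0$;
- $z=-L$ and $\psi'(z)\ge0$;
- $z=L$ and $\psi'(z)\le0$.

A measure $\mu=\frac1N\sum_i\delta_{z_i}$ on $I$ is a *stable fit* of $\nu$ if each particle lies at a well or is alone at an interior critical point of $\psi$. A table $\mu$ is a *stable equilibrium* if $\mu(x)$ is a stable fit of $\mathcal T^\pi\mu(x)$ for every $x$.

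Every local minimizer of the MMD over $I^N$ is a stable fit. Indeed, splitting two particles at $z$ to $z\pm\epsilon$ changes $\mathrm{MMD}^2$ by $2\epsilon^2\psi''(z)/N+O(\epsilon^4)$.

We measure errors by
$$d(\mu,\nu)=\sup_{\zeta\in\mathbb C\setminus\{0\}}\frac{|\sigma(e_\zeta)|}{|\zeta|\exp(L|\mathrm{Re}\,\zeta|+h_1|\zeta|^2/16)} .$$

### 3.2 Algorithmic Approach

We study the MMDRL update with a bounded tabular parametrization. Let $Z(u)=L(3u-u^3)/2$, which maps $[-1,1]$ increasingly onto $I$, and let $\mu_\theta(x)=\frac1N\sum_i\delta_{Z(\theta_i(x))}$. Put $f_{\gamma,r}(z)=r+\gamma z$.

**Algorithm 1 (Tabular MMDRL).** For each $x$, start from distinct $\theta_1(x),\dots,\theta_N(x)\in(-1,1)$. In phase $j=1,2,\dots$, set $\theta^-\leftarrow\theta$. Then, for $t=1,\dots,T_j$ and each $x$:

1. Draw a fresh transition $(r,x')$. For evaluation, the next action follows $\pi$. For control, it is greedy for the means of $\mu_{\theta^-}$.
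2. Set $\theta(x)\leftarrow\theta(x)-\alpha_t\nabla_{\theta(x)}\mathrm{MMD}^2\big(\mu_\theta(x),(f_{\gamma,r})_\#\mu_{\theta^-}(x')\big)$.

Let $\mu_j$ be the table after phase $j$, and $Q_j$ its table of means.

We take $\alpha_t=\alpha t^{-\rho}$, with $\rho\in(2/3,1]$ and $0<\alpha\le\alpha_0(k,L)$. The *online version* sets $\theta^-\leftarrow\theta$ after every step. It may use any step sizes $\alpha_t(x)\in[0,\alpha_0]$, chosen before the transition is drawn, with $\sum_t\alpha_t(x)=\infty$ and $\sum_t\alpha_t(x)^2<\infty$.

### 3.3 Theoretical Analysis

We ask four questions. In what sense is the Bellman operator contractive? How accurate are stable equilibria? Does the algorithm reach that accuracy? Can the rates be improved?

#### Contraction Property

**Proposition 3.1.**

1. For every $L>0$ and $\gamma\in(0,1)$, the one-state MDP with zero reward has a Bellman operator whose Lipschitz constant in MMD on $\mathcal P(I)$ is at least $\gamma^{-1/2}$.
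2. For every MDP, $\mathcal T^\pi$ is a $\gamma$-contraction in $d_\infty$. Moreover,
$$\mathrm{MMD}\le Cd,\qquad |\sigma(y)|\le d\le W_1,\qquad|\sigma(y^n)|\le C^n\sqrt{n!}\;d .$$

A bound on $d$ therefore controls the MMD, the value function and all moments.

#### Accuracy Property

The central estimate concerns a single target.

**Proposition 3.2.** Let $\mu$ be a stable fit of $\nu\ne\mu$. Let $Y$ list the wells, with interior wells listed twice. Put $n=|Y|$ and $q(y)=\prod_{z\in Y}(y-z)$. Then $1\le n<\infty$, at most $n+1$ particles lie outside the wells, and
$$\int|q|\,d\nu\le\frac{C^n}N,\qquad d(\mu,\nu)\le\frac{C^n}{N\sqrt{n!}} .$$

The second bound is $O(1/N)$ for every $n$. When $\nu$ is spread out, the first bound forces $n\gtrsim\log N$, which makes the second much smaller.

**Theorem 3.1.** Stable equilibria exist, and each satisfies $d_\infty(\mu,\mu^\pi)\le\varepsilon_N$, where $\varepsilon_N$ may be chosen as follows.

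1. For every MDP and policy, $\varepsilon_N=\dfrac{C}{(1-\gamma)N}$.
2. If $\gamma>0$ and no $\mu^\pi(x)$ is a point mass, then $\varepsilon_N=N^{-c\log\log N}$ for $N\ge N_0$. Here $c$ and $N_0$ also depend on the MDP and the policy.

*Remark 1.* Part 2 needs no density or smoothness. It covers finitely many reward values, for which the return distributions are often singular.

#### Convergence Property

**Theorem 3.2.** Fix any initialization allowed in Algorithm 1.

1. Suppose each $T_j$ exceeds a finite threshold, which depends on the problem, the algorithm's inputs and $T_1,\dots,T_{j-1}$. Then, almost surely,
$$\limsup_j d_\infty(\mu_j,\mu^\pi)\le\varepsilon_N\ \text{ in evaluation},\qquad \limsup_j\|Q_j-Q^*\|_\infty\le\frac C{(1-\gamma)N}\ \text{ in control}.$$
2. In online evaluation, almost surely, if $\theta$ converges then its limit is a stable equilibrium.

*Remark 2.* No random initialization or injected noise is needed. The proof of part 2 also applies to the unbounded parametrization $Z(u)=u$ of the original tabular experiments. In that case $L$ must be large enough that the limiting particles lie in $(-L,L)$.

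#### Optimality and Comparison with Predefined Statistics

**Theorem 3.3.** Consider one state, one action and $L=1$, and let $N$ be large.

1. Let $\gamma=0$ and let the rewards be $\pm1$ with equal probability. For odd $N$, every $N$-particle measure on $I$ has $\mathrm{MMD}(\mu,\mu^\pi)\ge c/N$.
2. Let $\gamma=1/3$. Let the reward be $2/3$ with probability $1/\sqrt2$, and $-2/3$ otherwise. Every $N$-particle measure on $I$ has $\mathrm{MMD}(\mu,\mu^\pi)\ge N^{-C\log\log N}$. Every stable equilibrium occupies $\Theta(\log N)$ sites and has $W_1(\mu,\mu^\pi)\ge(\log N)^{-C}$.
3. Let $\gamma=1/3$ and let the reward be uniform on $[-2/3,2/3]$. The fixed point of QRDRL with $N$ quantiles has second-moment error at least $c/N^2$. So does the fixed point of CDRL on any grid $-1=z_1<\dots<z_N=1$.

*Remark 3.* In part 3, MMDRL has superpolynomially small error in each fixed moment. This is a rigorous counterpart of the advantage observed by Nguyen-Tang et al. (2021). Part 2 shows that the ranking can reverse in $W_1$, where QRDRL has error $O(1/N)$ (Rowland et al., 2024).

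#### Dependence on the Horizon

The constant in Theorem 3.1 grows rapidly with $L^2/h_1$. Away from the boundary, the dependence is polynomial.

**Theorem 3.4.** Let $g=g_{h_J}$, and let $\mu$ be a stable equilibrium with no particle at $\pm L$. With $C$ depending only on $k$,
$$\max_xW_1\big(g*\mu(x),g*\mu^\pi(x)\big)\le\frac{C\,(2+L^2+\log N)^4}{(1-\gamma)N}.$$
In particular, this bounds the error of the value function.

## 4 Conclusion

Tabular MMDRL with Gaussian kernels is accurate because stable fits leave a small Bellman residual, and the Bellman operator contracts the distance in which we bound that residual. For random returns, the fit behaves like a quadrature rule of order at least $c\log N$.

Three questions remain open. We have not shown that the online version always converges. We give no explicit bound on the phase lengths. Finally, our argument uses the order of the real line and independent particle parameters, so it does not cover vector rewards or neural networks.

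## 5 Proofs

The cited results (T1)–(T6) are stated at the end of this section.

### Proof of Proposition 3.1

*Part 1.* Let $\tau$ be the squared Lipschitz constant. Then
$$\int|F(\gamma\omega)|^2\kappa\,d\omega\le\tau\int|F(\omega)|^2\kappa\,d\omega$$
whenever $F$ is the Fourier transform of a real measure of mass zero on $I$. The same holds for complex measures, since both quadratic forms have real symmetric kernels.

These $F$ are dense in $L^2(\kappa)$. To see this, let $G$ be orthogonal to all of them. The entire function $y\mapsto\int e^{i\omega y}\bar G\kappa\,d\omega$ is then constant on $I$, and it vanishes at real infinity. Hence $G=0$.

By Fatou's lemma, the inequality extends to $L^2(\kappa)$. Thus $\gamma^{-1}\kappa(\omega/\gamma)\le\tau\kappa(\omega)$, and $\omega=0$ gives $\tau\ge1/\gamma$.

*Part 2.* Contraction follows from $\mathcal T^\pi\mu(x)(e_\zeta)=\mathbb E[e^{\zeta r}\mu(x')(e_{\gamma\zeta})]$ and $|r|\le(1-\gamma)L$. Imaginary $\zeta$ gives the MMD bound, and $\zeta\to0$ gives the bound on the mean. The function $e_\zeta$ is $|\zeta|e^{L|\mathrm{Re}\,\zeta|}$-Lipschitz on $I$, so $d\le W_1$. Cauchy's estimate on $|\zeta|=\sqrt n$ gives the moment bound. ∎

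### Proof of Proposition 3.2

For antisymmetric functions $F$ and $G$, let $F\wedge G$ be their exterior product, normalized so that $f_1\wedge\dots\wedge f_n=\det[f_j(y_i)]$. Let $\Delta(y)=\prod_{i<j}(y_j-y_i)$. If $F$ is entire and antisymmetric, then $[F]=F/\Delta$ is entire and symmetric.

Put $A(y,z)=k'(y-z)$, let $\mathbf 1$ be the constant function of one variable, and define
$$P_{2m}=A^{\wedge m}/m!,\qquad P_{2m+1}=\mathbf 1\wedge P_{2m},\qquad P_{-1}=0,\qquad\Phi_n=[P_n],\qquad w_n=\Phi_n(0).$$
Thus $P_0=1$, and $P_{2m}$ is the Pfaffian of $(k'(y_i-y_j))$.

#### Step 1: Upper bounds from the Fourier representation

**Lemma 5.1.** For $n\ge0$, the function $\Phi_n$ is even and $|\Phi_n|\le w_n$ on $\mathbb R^n$. Also,
$$\frac{C^{-n-1}}{n!}\le\frac{w_{n+2}}{w_n}\le\frac{C^{n+1}}{n!},\qquad \big|[P_n\wedge e_\zeta]\big|\le w_n\frac{C^n(|\zeta|+\sqrt n)^n}{n!}e^{L|\mathrm{Re}\,\zeta|}\ \text{ on }I^{n+1}.$$

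*Proof.* We have $A=\int\frac{\omega}{2i}\,e_{-i\omega}\wedge e_{i\omega}\,\kappa\,d\omega$. Write $n=2m+\tau$ with $\tau\in\{0,1\}$. Apply (T1) to $\lambda=(-i\omega_1,i\omega_1,\dots,-i\omega_m,i\omega_m)$, preceded by $0$ if $\tau=1$. This gives
$$\Phi_n(y)=\frac1{m!\,G_n}\int_{\mathbb R^m}D_n(\omega)\,\mathbb E\exp\Big(\sum_{i,j}y_i|U_{ij}|^2\lambda_j\Big)d\omega,$$
where
$$D_n(\omega)=\prod_l\omega_l^{2+2\tau}\kappa(\omega_l)\prod_{l<j}(\omega_l^2-\omega_j^2)^2\ge0 .$$
Since $\lambda$ is imaginary and $\Phi_n$ is real, the first assertions follow.

Let $p_n$ be the monic orthogonal polynomials for the even weight $\omega^2\kappa$. Applying (T2) in the variable $\omega^2$ gives
$$\frac{w_{n+2}}{w_n}=\frac{\|p_n\|^2}{n!(n+1)!},\qquad\frac{\int t^\tau\prod_l(t^2-\omega_l^2)\,D_n\,d\omega}{\int D_n\,d\omega}=p_n(t).$$
Recall that $\kappa$ is comparable to a Gaussian. The minimal norm property of monic Hermite polynomials, applied to $\omega p_n$, gives $\|p_n\|^2\ge C^{-n-1}(n+1)!$. Conversely, $\|p_n\|^2\le\int\omega^{2n+2}\kappa\le C^{n+1}(n+1)!$. This proves the ratio bound.

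If $t$ is a zero of $p_n$, put $p=\omega p_n/(\omega-t)$. Orthogonality gives $\int(\omega-t)p^2\kappa=0$. Hence $t^2\le\int\omega^2p^2\kappa/\int p^2\kappa\le Cn$, by Gaussian comparison and the Hermite recurrence.

Now append $\zeta$ to $\lambda$. This multiplies $G_n$ by $n!$ and $D_n$ by $\zeta^\tau\prod_l(\zeta^2+\omega_l^2)$. The exponential has modulus at most $e^{L|\mathrm{Re}\,\zeta|}$ on $I^{n+1}$. The $D_n$-average of $|\zeta|^\tau\prod_l(|\zeta|^2+\omega_l^2)$ is $|p_n(i|\zeta|)|\le(|\zeta|+C\sqrt n)^n$. ∎

#### Step 2: Positivity by induction over bandwidths

**Lemma 5.2.** Let $f=\mathbf 1$, or $f=g_v(\cdot-z)$ with $v>h_J/4$. Then $[P_{2m}]\ge0$ and $[P_{2m}\wedge f]\ge0$ at all real arguments. Moreover,
$$\Phi_n(y)\ge w_n\,e^{-2|y|^2/h_1}.$$

*Proof.* Write $k=\sum_jb_jg_{h_j/2}$ with $b_j>0$. Put $t=h_1/4$ and $\phi_u=g_t(\cdot-u)$. Let $S$ denote convolution with $g_t$ in every variable, which commutes with $\wedge$.

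Use stars for the objects built from $k^*=\sum_{j\ge2}b_jg_{(h_j-h_1)/2}$, and put $f^*=\mathbf 1$ or $g_{v-t}(\cdot-z)$. Then $f=Sf^*$ and
$$A=b_1B+SA^*,\qquad B(y,z)=g_{2t}'(y-z),\qquad B=\tfrac12\int\phi_u\wedge\partial_u\phi_u\,du .$$
By the binomial theorem, $P_{2m}$ and $P_{2m}\wedge f$ are nonnegative combinations of terms $(SF)\wedge B^{\wedge l}$, where $F$ is $P^*_{2m-2l}$ or $P^*_{2m-2l}\wedge f^*$. By induction on $J$, we have $[F]\ge0$. When $J=1$ this is immediate, since $F$ is $0$, $1$ or $f^*$.

If $F$ has $p$ variables, then
$$SF=\int_{z_1<\dots<z_p}F(z)\,\phi_{z_1}\wedge\dots\wedge\phi_{z_p}\,dz,$$
and $F\ge0$ on this domain. By (T1),
$$e^{|y|^2/2t}\,[\phi_{z_1}\wedge\dots\wedge\phi_{z_n}](y)=\Delta(z)M(z,y),$$
where $M$ is continuous, positive, and convex in $y$.

Each factor $\phi_u\wedge\partial_u\phi_u$ is the limit of $\epsilon^{-1}\phi_u\wedge\phi_{u+\epsilon}$. With $l$ such factors, the Vandermonde product becomes
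$$\Delta(z_1,\dots,z_p)\prod_{i,j}(u_i-z_j)^2\prod_{i<j}(u_i-u_j)^4\ge0 .$$
Hence $e^{|y|^2/2t}[(SF)\wedge B^{\wedge l}]$ is an integral of nonnegative convex functions. This proves positivity. It also shows that the even function $e^{|y|^2/2t}\Phi_n(y)$ is convex, so its minimum is at $0$. ∎

#### Step 3: Two identities

The witness is entire and nonconstant, so there are finitely many wells. A minimizer of $\psi$ on $I$ is a well. A particle outside the wells is alone at a strict local maximum of $\psi$, and an interior well lies between any two such maxima. So there are at most $n+1$ such particles.

Let $\chi=-1$ if $L\in Y$, and $\chi=1$ otherwise. Then $\chi q=|q|$ on $I$. Each case of Definition 3.1 gives
$$\beta_z:=\chi\lim_{y\to z}\frac{(y-z)\psi'(y)}{q(y)}\ge0\qquad\text{for every well }z .$$

Let $\iota F$ be the integral of $F$ against $\sigma$ in its last variable. Then
$$\iota(F\wedge G)=F\wedge\iota G+(-1)^{\deg G}\iota F\wedge G,\qquad\iota\mathbf 1=0,\qquad\iota A=\psi',$$
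where $\deg G$ is the number of variables of $G$. Therefore, for entire $f$,
$$\iota P_{n+1}=P_{n-1}\wedge\psi',\qquad\iota(P_n\wedge f)=\sigma(f)P_n+P_{n-2}\wedge f\wedge\psi' .$$
For a list $Y'$ of distinct points, with $\tilde q(y)=\prod_{z\in Y'}(y-z)$, we have
$$[\iota F](Y')=\int\tilde q(y)\,[F](Y',y)\,\sigma(dy),\qquad[F\wedge\psi'](Y')=\sum_{z\in Y'}[F](Y'\setminus z)\frac{\psi'(z)}{\tilde q'(z)} .$$
Form $Y'$ from $Y$ by replacing each doubled well by $z,z+\epsilon$, and let $\epsilon\to0$. Since $\psi'(z)=0$ at these wells, we obtain
$$\int|q(y)|\,\Phi_{n+1}(Y,y)\,\sigma(dy)=\sum_z\beta_z\,\Phi_{n-1}(Y\setminus z),\tag{1}$$
$$\chi\,\sigma(f)\,\Phi_n(Y)=\int|q(y)|\,[P_n\wedge f](Y,y)\,\sigma(dy)-\sum_z\beta_z\,[P_{n-2}\wedge f](Y\setminus z).\tag{2}$$
The sums run over distinct wells, and $Y\setminus z$ removes one copy of $z$.

#### Step 4: Combining the bounds

Since $q$ vanishes at the wells, $\mu(|q|)\le(n+1)(2L)^n/N\le C^n/N$. Lemmas 5.1 and 5.2 give $C^{-j}w_j\le\Phi_j\le w_j$ on $I^j$. Move the $\nu$-integral in (1) to the right side. All terms there are nonnegative, so
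$$\nu(|q|)\le\frac{C^n}N,\qquad\sum_z\beta_z\le\frac{C^n}{N}\,\frac{w_{n+1}}{w_{n-1}} .$$

Take $f=e_\zeta$ in (2). The last sum vanishes if $n=1$. If $n\ge2$, Lemma 5.1 gives $w_{n+1}w_{n-2}/(w_{n-1}w_n)\le C^n$. In both cases,
$$|\sigma(e_\zeta)|\le\frac{C^n}N\,\frac{(|\zeta|+\sqrt n)^n}{n!}\,e^{L|\mathrm{Re}\,\zeta|}.$$
Finally,
$$(|\zeta|+\sqrt n)^n\le n^{n/2}e^{\sqrt n|\zeta|}\le C^n\sqrt{n!}\,e^{h_1|\zeta|^2/16}.$$
This bounds the quotient defining $d$ for $|\zeta|\ge1$. For $|\zeta|<1$, apply the maximum principle to the entire function $\sigma(e_\zeta)/\zeta$. ∎

### Proof of Theorem 3.1

In arguments under the assumption of part 2, constants may depend on the MDP and the policy. The first lemma adapts a standard fact about self-similar measures (Feng and Lau, 2009).

**Lemma 5.3.** Under the assumption of part 2, $\mu^\pi(x)(K)\le C|K|^c$ for every interval $K$. Consequently, $\mu^\pi(x)(|q|)\ge C^{-n}$ for every monic $q$ of degree $n$ with real zeros.

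*Proof.* Let $\Omega(s)$ be the largest mass that any $\mu^\pi(x)$ gives to an interval of length $s$. By assumption, $\Omega(6L\gamma^\ell)<1$ for some $\ell\ge1$. Write the return as $H+\gamma^\ell Z'$, where $H$ is the discounted sum of the first $\ell$ rewards.

Let $|K|=\gamma^\ell s$ with $s\le2L$. The return can lie in $K$ only if $\mathrm{dist}(H,K)\le\gamma^\ell L$. This event forces the return into a fixed interval of length $6L\gamma^\ell$. Given the first $\ell$ transitions, the return lies in $K$ with probability at most $\Omega(s)$. Thus
$$\Omega(\gamma^\ell s)\le\Omega(6L\gamma^\ell)\,\Omega(s),$$
and iteration proves the first claim.

It follows that $\int\log|y-z|\,\mu^\pi(x)(dy)\ge-C$ for all real $z$. Jensen's inequality gives the second claim. ∎

**Lemma 5.4.** Suppose $\hat\mu_j(x)$ is a stable fit of $\nu_j(x)=\mathcal T^\pi\mu_{j-1}(x)$ for all $j$ and $x$, and $d_\infty(\mu_j,\hat\mu_j)\to0$. Then $\limsup_jd_\infty(\mu_j,\mu^\pi)\le\varepsilon_N$.

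*Proof.* Put $\eta=\limsup_jd_\infty(\hat\mu_j,\nu_j)$. Contraction gives
$$\limsup_jd_\infty(\mu_j,\mu^\pi)\le\frac\eta{1-\gamma},\qquad\limsup_jd_\infty(\nu_j,\mu^\pi)\le\frac{\gamma\eta}{1-\gamma}.$$
Since $C^n/\sqrt{n!}$ is bounded, Proposition 3.2 gives $\eta\le C/N$. This proves the first rate.

For the second rate, assume $\eta>0$. Choose $j$ and $x$ such that
$$d(\hat\mu_j(x),\nu_j(x))\ge\eta/2,\qquad d(\nu_j(x),\mu^\pi(x))\le\eta/(1-\gamma).$$
Let $n$ and $q$ belong to this fit. Then $\eta\le C^n/(N\sqrt{n!})$.

On $I$, the function $|q|$ is a polynomial whose coefficients have absolute sum at most $(1+L)^n$. Lemma 5.3 and Propositions 3.1 and 3.2 therefore give
$$C^{-n}\le\mu^\pi(x)(|q|)\le\nu_j(x)(|q|)+C^n\sqrt{n!}\,\eta\le C^n/N .$$
Hence $n\ge c\log N$. For large $N$, it follows that $\eta/(1-\gamma)\le C^n/\sqrt{n!}\le N^{-c\log\log N}$. ∎

Applying Lemma 5.4 to a constant sequence proves the bounds in Theorem 3.1.

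*Existence.* Let $z$ be a table of ordered configurations in $I$, with witnesses taken against their Bellman targets. For $\lambda>0$ and each $x$, map $z$ to the minimizer of the strictly convex function
$$\tfrac12\sum_{i=1}^N\big(y_i-z_i+\psi'(z_i)\big)^2-\lambda\sum_{i=0}^N\log(y_{i+1}-y_i),\qquad y_0=-L,\quad y_{N+1}=L .$$
This map is continuous, so Brouwer's theorem gives a fixed point. With $z_0=-L$ and $z_{N+1}=L$, it satisfies
$$\psi'(z_i)=\frac\lambda{z_i-z_{i-1}}-\frac\lambda{z_{i+1}-z_i}.$$

Let $\lambda\to0$ along a convergent subsequence. Summing over the particles with a common interior limit gives $\psi'=0$ there. If there are at least two of them, then eventually $\psi'<0$ at the first and $\psi'>0$ at the last, so $\psi''\ge0$ in the limit. Similarly, $\psi'<0$ at the first particle tending to $L$, and $\psi'>0$ at the last particle tending to $-L$. The limit is therefore a stable equilibrium. ∎

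### Proof of Theorem 3.2

Fix $x$. One step applies the same map $u\mapsto u-\alpha_tV_t(u)$ to all its parameters. Here $V_t=\frac2N(\hat\psi_t\circ Z)'$, and $\hat\psi_t$ is the witness against the sampled target. We have $V_t(\pm1)=0$ and $|V_t'|\le B(k,L)$ on $[-1,1]$. With $\alpha_0=1/(2B)$, the map is an increasing bijection of $[-1,1]$. So the parameters stay distinct and interior.

We claim that, almost surely, if $\theta(x)$ converges and the conditional mean targets converge weakly to $\nu$, then the limit is a stable fit of $\nu$.

On this event, $\mathbb E[V_t\mid\text{past}]$ converges in $C^1$ to $V=\frac2N(\psi\circ Z)'$, where $\psi$ is the limiting witness. Martingales with increments $O(\alpha_t)$ converge almost surely, and $\sum\alpha_t=\infty$. Hence $V$ vanishes at each limiting parameter. This gives $\psi'=0$ at interior particles.

Now let $u_t<u_t'$ be two parameters, or a parameter and an endpoint $\pm1$, with the same limit $u$. Then
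$$\log(u'_{t+1}-u_{t+1})=\log(u_t'-u_t)-\alpha_t\frac{V_t(u_t')-V_t(u_t)}{u_t'-u_t}+O(\alpha_t^2).$$
The quotient is bounded, and its conditional mean tends to $V'(u)$. If $V'(u)<0$, martingale convergence would force the logarithm to $+\infty$. Thus $V'(u)\ge0$. In the interior, this says $\psi''\ge0$. At the endpoints, $Z''(\pm1)=\mp3L$ gives $\mp\psi'(\pm L)\ge0$. The claim follows, and with it part 2.

For part 1, imagine continuing phase $j$ forever. Given the earlier phases, each $\theta(x)$ follows stochastic gradient descent on a real analytic function, with bounded iterates and bounded unbiased noise. By (T3) and the claim, it converges almost surely to a stable fit $\hat\mu_j(x)$ of its mean target.

Hence $\mathbb P(d_\infty(\mu_j,\hat\mu_j)>2^{-j})\le2^{-j}$ for all large enough $T_j$. The Borel–Cantelli lemma and Lemma 5.4 prove the evaluation bound.

In control, the target has mean $T^*Q_{j-1}$, where $T^*$ is the Bellman optimality operator. Propositions 3.1 and 3.2 give $\|Q_j-T^*Q_{j-1}\|_\infty\le C/N+o(1)$. The $\gamma$-contraction of $T^*$ finishes the proof. ∎

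### Proof of Theorem 3.3

Expanding $e^{2yz/h_1}$ in the first kernel component gives
$$\mathrm{MMD}^2\ge c_1\sum_j\frac{(2/h_1)^j}{j!}\,\sigma\big(y^je^{-y^2/h_1}\big)^2 .$$
So if $p$ has degree at most $m$, where $m\ge1$, and coefficients at most $C^m$, then
$$\big|\sigma\big(p\,e^{-y^2/h_1}\big)\big|\le C^m\sqrt{m!}\;\mathrm{MMD}.\tag{3}$$

*Part 1.* Taking $p=1-y^2$ gives $\mu(1-|y|)\le C\,\mathrm{MMD}$. With $\mathrm{sign}(0)=1$, we have $|ye^{(1-y^2)/h_1}-\mathrm{sign}(y)|\le C(1-|y|)$ on $I$. Taking $p=y$ now gives $|\mu(\mathrm{sign})|\le C\,\mathrm{MMD}$. For odd $N$, the left side is at least $1/N$.

*Part 2.* The return lies in $\{1/3\le|y|\le1\}$ and is positive with probability $1/\sqrt2$. There are two cases.

- Suppose $\mu$ has a particle in $(-1/6,1/6)$. The polynomial $(36(1-y^2)/35)^l$ is nonnegative on $I$, at least $1$ at that particle, and at most $(32/35)^l$ on the support of $\mu^\pi$.
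- Suppose there is no such particle. By (T4), the functions $p\,e^{-y^2/h_1}$ approximate $1\{y>0\}$ on $\{1/6\le|y|\le1\}$ at a geometric rate in the degree $m$. The approximating polynomials are bounded on $[1/6,1]$, so their coefficients are at most $C^m$. Also $|j/N-1/\sqrt2|\ge1/(4N^2)$ for $0\le j\le N$, because $|2j^2-N^2|\ge1$.

In either case, a polynomial of degree $O(\log N)$ makes the left side of (3) at least $c/N^2$. This proves the MMD bound.

For a stable equilibrium, contraction and Proposition 3.2 give $d(\mu,\mu^\pi)\le C^n/\sqrt{n!}$. The lower bound just proved forces $n\le C\log N$. The number $m$ of occupied sites is at most $2n+1$.

Conversely, let $p$ be the monic polynomial with a double zero at each site. Since $\mu(p)=0$, Lemma 5.3, Proposition 3.1 and Theorem 3.1 give
$$C^{-m}\le\mu^\pi(p)\le C^m\sqrt{(2m)!}\,N^{-c\log\log N}.$$
Thus $m\ge c\log N$.

By Lemma 5.3, at least half the mass of $\mu^\pi$ lies at distance at least $cm^{-C}$ from the sites. This gives the bound on $W_1$.

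*Part 3.* For every $\mu\in\mathcal P(I)$, the density of $\nu=\mathcal T^\pi\mu$ equals $3/4$ on $[-1/3,1/3]$ and is nonincreasing away from that interval. Also $\nu(y^2)=\mathbb Er^2+\mu(y^2)/9$. So if $\mu=\Pi\nu$ for a projection $\Pi$, then
$$\tfrac89\big(\mu(y^2)-\mu^\pi(y^2)\big)=(\Pi\nu)(y^2)-\nu(y^2).$$

For QRDRL, the right side is the error of the $N$-point midpoint rule for $(F_\nu^{-1})^2$, where $F_\nu^{-1}$ is the quantile function. This square is convex, with second derivative $32/9$ on an interval of length $1/2$. The error is therefore at most $-c/N^2$.

For CDRL, projecting a point $y\in[z_i,z_{i+1}]$ adds $(y-z_i)(z_{i+1}-y)$ to its second moment. The grid cuts $[-1/3,1/3]$ into at most $N$ pieces, of lengths $\ell_i$. The right side is at least $\frac18\sum_i\ell_i^3\ge c/N^2$. ∎

### Proof of Theorem 3.4

Constants now depend only on $k$. Put $\Lambda=2+L^2+\log N$.

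A variable $\xi\sim g$ has the law of $\gamma\xi'+\xi''$, where $\xi'\sim g$ and $\xi''$ is an independent Gaussian. Together with the convexity of $W_1$, this shows that $\mathcal T^\pi$ is a $\gamma$-contraction for the smoothed distance. It suffices to prove
$$\int|y|\,|g*\sigma|\,dy\le C\Lambda^4/N\tag{4}$$
for a stable fit with no boundary particle and $\sigma\ne0$. By Gaussian decay, the region $|y|\ge C\sqrt\Lambda$ contributes at most $C/N$.

Let $Y$ now list only the interior wells, each twice. Step 3 applies with $n$ even and $\chi=1$. If $n=0$ then $N=1$ and (4) is trivial, so assume $n\ge2$.

*Many wells.* The function $\psi'$ has at least $m=n/2$ zeros in $I$. The Fourier representation gives $\|\psi^{(m+1)}\|_\infty\le C^m\sqrt{m!}\,\mathrm{MMD}$. By the interpolation remainder formula,
$$\mathrm{MMD}^2=\sigma(\psi)\le2L\sup_I|\psi'|\le2L\frac{(CL)^m}{\sqrt{m!}}\,\mathrm{MMD}.$$
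If $n\ge C_1\Lambda$ for a large constant $C_1$, then $\|g*\sigma\|_2\le C\,\mathrm{MMD}\le C/N$. Cauchy–Schwarz gives (4).

*Few wells.* Suppose $n<C_1\Lambda$. Take $f=g(\cdot-z)$ in (2). Lemma 5.2 lets us discard the $\nu$-integral and the sum, leaving
$$(g*\sigma)(z)\,\Phi_n(Y)\le\int q(y)\,[P_n\wedge f](Y,y)\,\mu(dy).$$
The right side is nonnegative, and $g*\sigma$ has integral zero. Integrating over $z$ gives
$$\|g*\sigma\|_1\le2\mu(u)\le\frac{2(n+1)}N\|u\|_\infty,\qquad u(y)=\frac{q(y)\Phi_{n+1}(Y,y)}{\Phi_n(Y)}\ge0 .\tag{5}$$

It remains to bound $u$. Expanding $P_{n+1}$ in its last variable shows that $\varphi=1-u$ is a combination of $k'(\cdot-z)$ and $k''(\cdot-z)$ for $z\in Y$. Hence $\int\varphi=0$ and $\varphi\le1$.

Let $\varphi_0$ be the same combination with $k$ replaced by $g_{h_1/2}$. Then $\varphi=(b_1\delta_0+k^*)*\varphi_0$, so (T6) gives $\|\varphi_0\|_1\le C\|\varphi\|_1$. For fixed $y$, write
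$$F(v):=e^{v^2/h_1}\varphi_0(y+v)=\sum_zp_z(v)\,e^{-2(y-z)v/h_1},\qquad\deg p_z\le2 .$$
These functions lie in a translation-invariant space of dimension $D=3n/2$. By (T5), $\|\varphi_0\|_\infty\le Cn\|\varphi\|_1$.

For $y>L$, the values $F(l/n)$ satisfy a linear recurrence of order $D$. Its characteristic roots lie in $(0,\varrho]$, where $\varrho=e^{-2(y-L)/(h_1n)}$. Therefore
$$|F(0)|\le\big((1+\varrho)^D-1\big)\max_{1\le l\le D}|F(-l/n)|.$$
This gives $|\varphi_0(y)|\le Cn\varrho\|\varphi_0\|_\infty$ when $D\varrho\le1$, and that bound is trivial otherwise. Arguing symmetrically for $y<-L$ and convolving, we obtain
$$|\varphi(y)|\le Cn^2e^{-c(|y|-L)/n}\|\varphi\|_1\qquad\text{for all }y .$$

Take $L'=L+Cn\log n$ with $C$ large. Then $\|\varphi\|_1=2\int\varphi_+\le4L'+\frac12\|\varphi\|_1$. Thus $\|u\|_\infty\le CnL'$, and (5) gives $\|g*\sigma\|_1\le C\Lambda^3\log\Lambda/N$. This implies (4). ∎

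### Technical Lemmas

**(T1)** (Harish-Chandra, 1957; Itzykson and Zuber, 1980.) Let $U$ be a Haar unitary $n\times n$ matrix, and let $G_n=\prod_{j<n}j!$. For $y,\lambda\in\mathbb C^n$,
$$\det[e^{y_i\lambda_j}]=\frac{\Delta(y)\Delta(\lambda)}{G_n}\,\mathbb E\exp\Big(\sum_{i,j}y_i|U_{ij}|^2\lambda_j\Big).$$

**(T2)** (Heine; Szegő, 1975, §2.2.) Let $p_j$ be the monic orthogonal polynomials of a measure $\rho$ with infinite support and finite moments. Then $\int\Delta^2\,d\rho^{\otimes m}=m!\prod_{j<m}\|p_j\|^2$. Also, $p_m(s)$ is the average of $\prod_l(s-t_l)$ under the normalized measure $\Delta(t)^2\rho^{\otimes m}(dt)$.

**(T3)** (Dereich and Kassing, 2021.) Stochastic gradient descent on a real analytic function, with bounded martingale-difference noise and steps $\alpha t^{-\rho}$ for $\rho\in(2/3,1]$, converges almost surely on the event that it stays bounded.

**(T4)** (Bernstein–Walsh; Walsh, 1969.) A function holomorphic near a finite union of compact real intervals has uniform polynomial approximations there whose error decays geometrically in the degree.

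**(T5)** (Borwein and Erdélyi, 2006.) If $F$ lies in a translation-invariant $D$-dimensional space of continuous functions on $\mathbb R$, then $|F(0)|\le CD\int_{-2}^2|F|$, with $C$ absolute.

**(T6)** (Wiener's lemma.) If $f\in L^1(\mathbb R)$ and $\inf|b+\hat f|>0$, then $b\delta_0+f$ has a convolution inverse that is a finite measure.
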